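# A Cube-Root Law for the Noise Sensitivity of Compressive Operator Identification at Fixed Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the identification of a linear operator whose spreading function occupies an unknown set of grid cells, of total area at most $\Delta$, in a delay-Doppler region of area $\Theta$. For $\Delta\le 1/2$, one input-output measurement is known to suffice however large $\Theta$ is. We determine what a large region costs in noise sensitivity. For fixed cell size and fixed $\Delta<1/2$, the logarithm of the best achievable condition number has order exactly $(\log\Theta)^{1/3}$ as $\Theta\to\infty$. The lower bound holds for every probing signal and every cell size. The upper bound, whose constant depends on $\Delta$ and on the cell size, is attained by a periodic Dirac train with Gaussian weights.

## I. Introduction

Channel sounding and radar both require a linear operator to be determined from its response to a single probing signal $x$. The standard model is

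$$
(Hx)(t)=\iint s_H(\tau,\nu)\,x(t-\tau)\,e^{2\pi i\nu t}\,d\nu\,d\tau, \tag{1}
$$

where $s_H$ is the spreading function. Kailath [1] and Bello [2] found that the critical area of a known support region is one. Rigorous proofs were given in [3], [4]. Heckel and Bölcskei [5], [6] showed that an *unknown* union of grid cells can be handled if its area is at most $1/2$. Pfander and Walnut [7] obtained a related result independently.

A notable feature of [5] is that the cells may be spread over an arbitrarily large region. That paper measures noise sensitivity by a condition number $\beta/\alpha$ and proves it finite. This leaves open how the condition number must grow with the extent of the region.

*Contributions.* We answer this question at fixed resolution, for every area $\Delta<1/2$. If the region has large area $\Theta$, the optimal condition number lies between $\exp(c(\log\Theta)^{1/3})$ and $\exp(C(\log\Theta)^{1/3})$. The price of extent therefore exceeds every power of $\log\Theta$, but is smaller than every positive power of $\Theta$. The same law holds without a grid for a bounded number of convex clusters of bounded diameter.

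The exponent has a simple interpretation. To accuracy $e^{-u}$, an operator occupying one cell can be confined to a time-frequency region of area of order $u^2$. It then reads about $u^2$ numbers from the probing signal, each to about $u$ digits. Two cells can be confused once $\log\Theta$ exceeds a multiple of $u^3$. Most of our work goes into showing that cancellation between cells cannot reduce the order of this count.

*Relation to previous work.* The stability results in [5]–[7] rest on the full spark of generic Gabor matrices [8], [9], which is a qualitative property. Krahmer, Mendelson, and Rauhut [10] proved the restricted isometry property for random $m\times m^2$ Gabor matrices up to sparsity of order $m/\log^4m$. This corresponds to an area that tends to zero as the region grows. For separated point scatterers of low density, a Gaussian pulse gives stability bounds independent of the extent [11]. Our lower bound rules this out for scatterers of positive area. We know of no published determination of the growth rate at fixed area.

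Our main tool, Lemma 3, is a quantitative form of the fact that a nonzero operator with compactly supported spreading function has infinite rank [12], [13]. Several general ideas are borrowed. Instability is derived from entropy estimates in [14], and nets are balanced against small-ball probabilities in [15]. Complex shifts and subharmonicity go back to Herman [16]. Scaling limits of plurisubharmonic functions are developed in [17, Ch. 16]. Our use of Jensen's inequality is that of Berezin and Lieb.

*Notation.* For an operator $K$, we write $\|K\|$ for the operator norm, $\|K\|_2$ for the Hilbert–Schmidt norm, and $\sigma_1(K)\ge\sigma_2(K)\ge\cdots$ for the singular values. We set $\operatorname{supp}K=\operatorname{supp}s_K$ and recall that $\|K\|_2=\|s_K\|_{L^2}$. Signals carry the $L^2$ norm. The area of $S\subset\mathbb R^2$ is $|S|$, and $B_r$ is the closed disc of radius $r$ about the origin. The Laplacian on $\mathbb C^2=\mathbb R^4$ is $\nabla^2$. The positive constants $c,C$ may change from line to line.

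## II. Problem Formulation

*Restrictions on the spreading function.* As in [5], the $(\tau,\nu)$-plane is divided into cells of area $1/L$, with $L\in\mathbb N$. After a dilation of the time axis, the cells are squares. We consider an $n\times n$ array of cells, of total area $\Theta=n^2/L$. For a set $\Gamma$ of these cells, $M_\Gamma$ denotes their union. Let $\mathcal H_S$ be the space of Hilbert–Schmidt operators whose spreading function vanishes outside $S$, and put

$$
\mathcal X(\Delta,L,n)=\bigcup_{|M_\Gamma|\le\Delta}\mathcal H_{M_\Gamma}.
$$

We assume that $\Delta L$ is a positive integer. The class in [5] is the case $n=L$. Keeping $n$ and $L$ separate distinguishes extent from resolution.

### A. Noise sensitivity

A probing signal may be any tempered distribution $x$. Since $s_H$ has compact support, $Hx$ is defined by duality. Following [5], we say that $x$ stably identifies a class if there are $0<\alpha\le\beta<\infty$ such that

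$$
\alpha\|H_1-H_2\|_2\le\|H_1x-H_2x\|\le\beta\|H_1-H_2\|_2 \tag{2}
$$

for all $H_1,H_2$ in the class.

**Definition 1.** The *optimal condition number* of a class is the infimum of $\beta/\alpha$ over all $x,\alpha,\beta$ satisfying (2). For $\mathcal X(\Delta,L,n)$ we denote it by $\kappa(\Delta,L,n)$.

### B. Time-frequency tools

The following facts are standard [18]. For $z\in\mathbb R^2$, let $(W_zf)(t)=e^{2\pi iz_2t}f(t-z_1)$. Then

$$
W_z^*W_wW_z=e^{2\pi i[w,z]}W_w,\qquad [w,z]=w_2z_1-w_1z_2 .
$$

Under composition of operators, supports add and $L^1$ norms of spreading functions are submultiplicative. Also, $\operatorname{supp}K^*=-\operatorname{supp}K$. For a positive trace-class operator $A$,

$$
\int W_zAW_z^*\,dz=(\operatorname{tr}A)\,I. \tag{3}
$$

Let $\varphi(t)=2^{1/4}e^{-\pi t^2}$ and $\varphi_z=W_z\varphi$. Then $\int\varphi_z\varphi_z^*\,dz=I$ and $|\langle\varphi_z,\varphi_w\rangle|=e^{-\pi|z-w|^2/2}$. Consequently,

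$$
|\langle K\varphi_w,\varphi_z\rangle|\le\|s_K\|_{L^1}\exp\!\big(-\tfrac\pi2\operatorname{dist}(z-w,\operatorname{supp}K)^2\big). \tag{4}
$$

The operator $\Lambda[g]=\int g(z)\varphi_z\varphi_z^*\,dz$ has norm at most $\sup|g|$. If $g$ is integrable and $\hat g$ is supported in $B_r$, then $\operatorname{supp}\Lambda[g]\subset B_r$.

We need two lemmas on cutoffs, both proved in the appendix.

**Lemma 1.** There are absolute constants $a_0,c_0,C>0$ with the following property. For each integer $u\ge1$, there is a Schwartz function $\chi_u:\mathbb R^2\to[0,1]$ with Fourier transform supported in $B_1$ and with $\chi_u\ge1/2$ on $B_{c_0}$. For $|y|\le u$, its entire extension satisfies:

1. the supremum and the integral of $|\chi_u(z+iy)|$ over $|z|\ge a_0u$ are at most $e^{-10u}$;
2. $\int|\chi_u(z+iy)|\,dz\le e^{Cu}$.

**Lemma 2.** Let $0<h\le1$ and $G=\Lambda[\chi_u(h\,\cdot)]$, so that $0\le G\le I$ and $\operatorname{supp}G\subset B_h$. With absolute constants $c,C$:

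1. $\|G^2\|_2\ge cu^{-2}\|G\|_2$;
2. $\sigma_{d+1}(G)\le e^{-u}$ for some $d\le Cu^2/h^2$;
3. for fixed $h$ and large $u$, $\int_{|z|>2a_0u/h}\|G\varphi_z\|^2dz\le e^{-4u}\|G\|_2^2$.

## III. Main Results

In our notation, the sufficiency theorem of [5] says that $\kappa(\Delta,L,L)<\infty$ for $\Delta\le1/2$. Our main result gives the dependence on the extent.

**Theorem 1.** Fix $L$ and $\Delta<1/2$. There are $c,C>0$, depending only on $L$ and $\Delta$, such that for all sufficiently large $n$,

$$
\exp\!\big(c(\log\Theta)^{1/3}\big)\le\kappa(\Delta,L,n)\le\exp\!\big(C(\log\Theta)^{1/3}\big).
$$

The two bounds follow from more precise statements.

**Theorem 2.** There is an absolute constant $c>0$ such that, for all $L,n$ and all $\Delta\le\min\{1/2,\Theta\}$,

$$
\kappa(\Delta,L,n)\ge c\exp\!\Big(c\big(\Delta\log(\Theta/\Delta)\big)^{1/3}\Big).
$$

**Theorem 3.** Fix integers $1\le N<L$. Let $R=10n$ and

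$$
x(t)=\sum_{k\in\mathbb Z}c_k\,\delta(t-k/R),\qquad c_{k+R^2}=c_k, \tag{5}
$$

where $c_1,\dots,c_{R^2}$ are independent $\mathcal{CN}(0,1/R)$ variables. There is $C=C(L,N)$ such that, for large $n$ and with probability at least $1-1/n$,

$$
e^{-C(\log n)^{1/3}}\|H\|_2\le\|Hx\|\le C\sqrt{\log n}\,\|H\|_2
$$

simultaneously for all $H\in\mathcal X(N/L,L,n)$.

Theorem 1 follows on taking $N=2\Delta L$, since a difference of two operators in $\mathcal X(\Delta,L,n)$ occupies at most that many cells. The grid can be removed as follows.

**Corollary 1.** Fix $p\in\mathbb N$, $b>0$, and any $0<\Delta<1/2$. Consider the operators supported on a union of at most $p$ convex subsets of $[0,\sqrt\Theta]^2$, each of diameter at most $b$, with total area at most $\Delta$. For large $\Theta$, their optimal condition number obeys the bounds of Theorem 1, with constants depending on $p,b,\Delta$.

*Proof.* For a sufficiently large $L=L(p,b,\Delta)$, the cells meeting any such support have total area at most a fixed number below $1/2$. Every single cell in the region is also an admissible support. Apply Theorems 3 and 2, respectively. ∎

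For comparison, a volume argument shows that an $L\times n^2$ *matrix* has condition number at least $(n^{1/L}-1)/\sqrt2$ on the class of 1-sparse vectors. Operator identification escapes this polynomial growth.

Theorem 2 includes the case $n=L$ of [5], where it shows that no choice of probing signals keeps the condition number bounded as $L\to\infty$ with $\Delta$ fixed. We do not prove a matching upper bound when $L$ grows with $n$, or at the endpoint $\Delta=1/2$. The constant in Theorem 3 comes from a compactness argument and is not explicit.

## IV. The Lower Bound in Theorem 1

We prove Theorem 2 by constructing many well-separated operators whose responses lie close to a space of small dimension.

*Proof of Theorem 2.* Suppose that $x$ satisfies (2). Let $N=\Delta L$ and $q=\lfloor\Theta/\Delta\rfloor$, and select $N$ disjoint groups of $q$ cells. A word $\omega\in\{1,\dots,q\}^N$ picks one cell from each group. Denote the centers of these cells by $\lambda_1(\omega),\dots,\lambda_N(\omega)$. Take $G$ from Lemma 2 with $h=1/(8\sqrt L)$, and put

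$$
H_\omega=\sum_{k=1}^N GW_{\lambda_k(\omega)},\qquad y_\omega=H_\omega x .
$$

Both $H_\omega$ and $GH_\omega$ belong to $\mathcal X(\Delta,L,n)$. In particular, $\|y_\omega\|\le r:=\beta\sqrt N\|G\|_2$.

Let $P$ project onto the top $d$ eigenvectors of $G$, with $d\le CLu^2$ as in Lemma 2. The vectors $Py_\omega$ can be covered by at most $(3e^u)^{2d}\le e^{C_1Lu^3}$ balls of radius $e^{-u}r$, where $C_1$ is absolute. Suppose that

$$
2C_1u^3<\Delta\log(q/4). \tag{6}
$$

Then one ball contains $Py_\omega$ for more than $2^Nq^{N/2}$ words. At most $2^Nq^{N/2}$ words agree with a given word in more than $N/2$ places. Hence two words $\omega,\omega'$ in that ball differ in at least $N/2$ places. For these words,

$$
\|GH_\omega-GH_{\omega'}\|_2\ge\sqrt N\|G^2\|_2,
$$

whereas

$$
\|G(y_\omega-y_{\omega'})\|\le\|P(y_\omega-y_{\omega'})\|+e^{-u}\|y_\omega-y_{\omega'}\|\le4e^{-u}r .
$$

By (2) and Lemma 2, $\beta/\alpha\ge cu^{-2}e^u\ge c'e^{u/2}$.

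Take the largest integer $u\ge1$ satisfying (6). Since $\Theta/\Delta\le2q$, we have $\Delta\log(\Theta/\Delta)\le Cu^3$, and the claim follows. If there is no such $u$, then $\Delta\log(\Theta/\Delta)$ is bounded by an absolute constant, and $\beta/\alpha\ge1$ suffices. ∎

## V. The Upper Bound in Theorem 1

We first localize a badly identified operator to a time-frequency square of side $O(u)$. We then compare the number of distinguishable localized operators with the probability that one of them nearly annihilates $x$.

Two quantities govern this comparison. For integers $a,u\ge1$, divide $Q=[-au,au]^2$ into unit squares $q$, and define

$$
E(K)=\sum_{q}m_q(K),\qquad m_q(K)=\sup_{z\in q}\tfrac12\log\big(1+\|K\varphi_z\|^2\big),
$$

$$
D_d(K)=\sum_{k=1}^d\log^+\sigma_k(K).
$$

The next lemma, proved in Section VI, relates them.

**Lemma 3.** Let $N,a\in\mathbb N$ and $0<\gamma<1$. There are $\theta\in(0,1)$ and $c_*>0$ such that the following holds for all large integers $u$. Suppose that

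- $\operatorname{supp}K\subset\bigcup_{k=1}^N(\lambda_k+B_2)$, and no distance $|\lambda_k-\lambda_l|$ lies in $(\theta u,u/\theta)$;
- $\|K\|_2\le e^u$, and $\|K\varphi_z\|\ge e^{u/2}$ for some $|z|\le au/2$.

Then $D_{|Q|}(K)\ge\gamma E(K)+c_*u^3$.

We now prove Theorem 3. Constants in this section may depend on $L$ and $N$.

### A. The upper stability bound

The signal (5) satisfies $W_\mu x=x$ for $\mu\in R\mathbb Z^2$. For Schwartz functions $f,g$, Poisson summation gives

$$
\mathbb E\,\langle x,f\rangle\overline{\langle x,g\rangle}=\sum_{\mu\in R\mathbb Z^2}\langle W_\mu g,f\rangle. \tag{7}
$$

Thus $X(z)=\langle x,\varphi_z\rangle$ is Gaussian with variance at most 2, and $|X|$ is $R\mathbb Z^2$-periodic. Let $b_x=\sup|X|$. Since $|X(z)|\le\int|X(w)|e^{-\pi|z-w|^2/2}dw$, Jensen's inequality yields

$$
e^{b_x^2/16}\le C\int_{[0,R]^2}e^{|X(w)|^2/4}\,dw .
$$

The right side has expectation $O(R^2)$. For large $n$ we therefore have, with probability at least $1-1/(2n)$,

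$$
b_x\le8\sqrt{\log n}. \tag{8}
$$

Let $H$ be supported in $N$ discs of radius 2. We have

$$
|\langle Hx,\varphi_z\rangle|\le b_x\int|\langle H^*\varphi_z,\varphi_{z+w}\rangle|\,dw,
$$

and Plancherel's theorem gives

$$
\int|\langle H^*\varphi_z,\varphi_{z+w}\rangle|^2dz=\int|s_{H^*}(\lambda)|^2e^{-\pi|\lambda-w|^2}d\lambda .
$$

Minkowski's inequality now implies

$$
\|Hx\|\le Cb_x\|H\|_2. \tag{9}
$$

The same estimate holds for every time-frequency shift of $x$. Together, (8) and (9) prove the upper inequality in Theorem 3.

### B. Localization

Choose $h\in(0,1]$ so that $\gamma:=N(L^{-1/2}+2h)^2<1$. Put $a=\lceil4a_0/h\rceil+2$, and take $\theta,c_*$ from Lemma 3. Let $u_0=\lceil C_2(\log n)^{1/3}\rceil$, where $C_2\ge1$ is chosen below.

Fix a set $\Gamma$ of $N$ cells, and let $S=M_\Gamma+B_h$, so that $|S|\le\gamma$. The intervals $(\theta u,u/\theta)$ are disjoint for $u=u_0\lceil\theta^{-2}\rceil^k$, $0\le k\le N^2$. One of them therefore contains no distance between centers of cells in $\Gamma$. We fix this value of $u$, noting that $u_0\le u\le Cu_0$. Define

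$$
\mathcal F=\Big\{H\in\mathcal H_S:\ \|H\|_2=e^u,\ \int_{|z|>au/2}\|H^*\varphi_z\|^2dz\le1\Big\}.
$$

Since $\int\|H^*\varphi_z\|^2dz=\|H\|_2^2$, Lemma 3 applies to $H^*$ for every $H\in\mathcal F$ when $n$ is large.

Suppose that some nonzero $H\in\mathcal H_{M_\Gamma}$ satisfies

$$
\|Hx\|\le e^{-2u}\|H\|_2. \tag{10}
$$

Take $G$ from Lemma 2 and put $G_z=W_zGW_z^*$. By (3), $\int\|G_zH\|_2^2\,dz=\|G\|_2^2\|H\|_2^2$. By (3), (10), and Lemma 2,

$$
\int\Big(\|G_zHx\|^2+\int_{|w-z|>2a_0u/h}\|H^*G_z\varphi_w\|^2dw\Big)dz\le2e^{-4u}\|G\|_2^2\|H\|_2^2 .
$$

Hence, for some $z$, the expression in parentheses is strictly less than $e^{-2u}\|G_zH\|_2^2$. Let $z_*\in\mathbb Z^2$ be nearest to $z$, and rescale $W_{z_*}^*G_zHW_{z_*}$ to have Hilbert–Schmidt norm $e^u$. The resulting operator $H_1$ satisfies

$$
H_1\in\mathcal F,\qquad\|H_1x_*\|\le1,\qquad x_*=W_{z_*}^*x. \tag{11}
$$

By periodicity, there are at most $R^2$ possibilities for $x_*$, up to a phase.

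### C. Covering the localized operators

Call the integer array $\bar m_q=\lceil m_q(H^*)\rceil$ the *type* of $H\in\mathcal F$. There are at most $(u+2)^{|Q|}=e^{O(u^2\log u)}$ types. Fix one, and put $\bar E=\sum_q\bar m_q$. Let $w=e^{-2\bar m_q}$ on $q$, and $w=1$ outside $Q$. Define a positive operator $A$ on the Hilbert space $\mathcal H_S$ by

$$
\langle AH,H\rangle=\int w(z)\|H^*\varphi_z\|^2dz .
$$

Every $H$ of the given type lies in the ellipsoid $\langle AH,H\rangle\le r^2:=|Q|+1$.

For any orthonormal basis $(H_k)$ of $\mathcal H_S$, Parseval's identity gives

$$
\sum_k\|H_k^*\varphi_z\|^2=\int_S\|W_\lambda^*\varphi_z\|^2d\lambda=|S|\le\gamma .
$$

Thus $I-A$ is positive with trace at most $|Q|$. Choose $(H_k)$ to be an eigenbasis of $A$, with eigenvalues $b_k\in(0,1]$. At most $2|Q|$ of them are below $1/2$. Jensen's inequality for the probability densities $\|H_k^*\varphi_z\|^2$ yields

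$$
\sum_k\log\frac1{b_k}\le\gamma\int\log\frac1w\,dz=2\gamma\bar E .
$$

By comparison of volumes, the projection of the ellipsoid onto the directions with $b_k<1/2$ can be covered by at most $\prod_{b_k<1/2}(9/b_k)$ balls of radius $r$. The complementary component has norm at most $\sqrt2\,r$. The operators of the given type therefore have a $4r$-net, consisting of operators of that type, with at most

$$
\exp\big(2\gamma\bar E+O(u^2)\big) \tag{12}
$$

elements. If (8) and (11) hold, then (9) shows that some net point $H_0$ satisfies

$$
\|H_0x_*\|\le1+Cu\sqrt{\log n}\le u^3. \tag{13}
$$

### D. The probability of a small response

Fix $z_*$ and a net point $H_0$. Define the contraction $J:L^2(\mathbb R)\to L^2(Q)$ by $(Jf)(z)=\langle f,\varphi_z\rangle$. By (7), the covariance of $JH_0x_*$ is

$$
\sum_{\mu\in R\mathbb Z^2}e^{2\pi i[\mu,z_*]}JH_0W_\mu H_0^*J^* .
$$

For large $n$, we have $\operatorname{diam}S+\operatorname{diam}Q\le R/2$. By (4), the kernel of each term with $\mu\ne0$ is at most $e^{2u-\pi|\mu|^2/8}$ in modulus. These terms together have norm at most 1. Moreover, $\|H_0^*(I-J^*J)H_0\|\le1$ because $H_0\in\mathcal F$. The eigenvalues $\rho_k\ge0$ of the covariance thus satisfy $\rho_k\ge\sigma_k(H_0)^2-2$. It follows that

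$$
\begin{aligned}
\mathbb P\big(\|H_0x_*\|\le u^3\big)&\le e\,\mathbb E\,e^{-\|JH_0x_*\|^2/u^6}=e\prod_k(1+\rho_k/u^6)^{-1}\\
&\le\exp\big(-2D_{|Q|}(H_0)+O(u^2\log u)\big)\\
&\le\exp\big(-2\gamma\bar E-2c_*u^3+O(u^2\log u)\big).
\end{aligned}
$$

The last step uses Lemma 3 and $E(H_0^*)\ge\bar E-|Q|$.

The term $2\gamma\bar E$ cancels against (12). Summing over net points, types, shifts $z_*$, and sets $\Gamma$, we find that (13) occurs with probability at most $n^{2N}R^2e^{-c_*u_0^3}$ for large $n$. This is below $1/(2n)$ if $C_2$ is large enough. Hence, with probability at least $1-1/n$, (8) holds and (10) fails for every $\Gamma$ and every nonzero $H\in\mathcal H_{M_\Gamma}$. This proves Theorem 3. ∎

## VI. Singular Values of Operators with Clustered Support

It remains to prove Lemma 3. We shift the operator by a complex time-frequency vector. At a typical shift, a single cluster maps most Gaussians $\varphi_z$ almost to multiples of Gaussians, which allows us to count its singular values. A second shift separates the clusters.

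### A. Complex shifts

For $K$ with compact support and $\zeta\in\mathbb C^2$, let $K(\zeta)$ have spreading function $s_K(w)e^{2\pi i[w,\zeta]}$. This family is entire in $\zeta$ and respects products of operators. For real $z$, we have $K(\zeta+z)=W_z^*K(\zeta)W_z$. Also, $\Lambda[g](\zeta)=\Lambda[g(\cdot+\zeta)]$ for integrable bandlimited $g$. Put

$$
v_K(\zeta)=\tfrac12\log\big(1+\|K(\zeta)\varphi\|^2\big).
$$

This function is smooth and plurisubharmonic. If $\operatorname{supp}K\subset B_M$ and $\|K\|_2\le e^u$, then

$$
0\le v_K(z+iy)\le u+1+2\pi M|y|. \tag{14}
$$

We will repeatedly use the inequality $|D_d(K+K')-D_d(K)|\le d\|K'\|$.

**Lemma 4.** Let $y\in\mathbb R^2$ and $b\ge0$, and suppose that $[w,y]\ge-b$ on $\operatorname{supp}K$. Then $D_d(K(iy))\le D_d(K)+2\pi bd$.

*Proof.* The entire function $F(s)=e^{2\pi ibs}K(sy)$ is bounded on $\operatorname{Im}s\ge0$. For real $s$, it has the same singular values as $K$. The maximum principle for bounded holomorphic functions, applied to exterior powers, gives $\|\wedge^kF(i)\|\le\|\wedge^kK\|$. Now use $F(i)=e^{-2\pi b}K(iy)$ and $D_d(K)=\max_{0\le k\le d}\log\|\wedge^kK\|$. ∎

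### B. A single cluster

From now on, operators depend on an integer $u$ that tends to infinity along a sequence.

**Lemma 5.** Let $\operatorname{supp}K\subset B_M$ with $M$ fixed, and let $\|K\|_2\le e^u$. Let $\Omega\subset\mathbb R^2$ be a closed square. Suppose that $v_K(u\,\cdot)/u$ converges in $L^1$, on a neighborhood of $\Omega$ in $\mathbb C^2$, to a plurisubharmonic function $V$. Then, with $d=\lceil|\Omega|u^2\rceil$,

$$
\liminf u^{-3}D_d(K)\ge\int_\Omega V(z)\,dz .
$$

*Proof.* Write $v=v_K$. Fix a small $r>0$ and a square $\Omega^+$ containing $\Omega$ in its interior.

*1) Choice of the shift.* We have $\nabla^2v\ge0$ and $\nabla^2(v^2)\ge2|\nabla v|^2$. Integrate these against a smooth cutoff at scale $u$ and use (14). On a ball of radius $O(u)$ about the origin of $\mathbb C^2$, this gives $\int\nabla^2v=O(u^3)$ and $\int|\nabla v|^2=O(u^4)$. By Fubini's theorem and Markov's inequality, all but a fraction $o(1)$ of the points $\zeta\in\mathbb C^2$ with $|\zeta|\le ru$ satisfy

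$$
\int_{u\Omega^+}\nabla^2v(z+\zeta)\,dz\le u^{5/4},\qquad\int_{u\Omega^+}|\nabla v(z+\zeta)|^2dz\le u^{9/4}. \tag{15}
$$

The function $\zeta\mapsto u^{-3}\int_{u\Omega}v(z+\zeta)\,dz$ is uniformly bounded on this ball. By $L^1$ convergence and the sub-mean-value inequality for $V$, its average is at least $\int_\Omega V-o(1)$. We can therefore choose $\zeta$ satisfying (15) and

$$
\int_{u\Omega}v(z+\zeta)\,dz\ge u^3\int_\Omega V-o(u^3). \tag{16}
$$

*2) Approximation by Gaussians.* Let $f=K(\cdot)\varphi$ and $F=(1,f)\in\mathbb C\oplus L^2$, so that $v=\log\|F\|$. Let $\Pi$ be the orthogonal projection onto the span of $F$. Write $\partial_1,\partial_2$ for the holomorphic derivatives and $\nabla_z$ for the gradient in the real directions. Direct differentiation gives

$$
\Pi\,\partial_kF=2(\partial_kv)F,\qquad\|\nabla_z\Pi\|_2^2=\nabla^2v=2\sum_{k=1}^2\frac{\|(I-\Pi)\partial_kF\|^2}{\|F\|^2}. \tag{17}
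$$

The operator $Z=t+(2\pi)^{-1}d/dt$ satisfies $Z\varphi_w=(w_1+iw_2)\varphi_w$. Hence $(\partial_1+i\partial_2)f=2\pi Zf$. Set $\xi=(\partial_1+i\partial_2)v/\pi$, viewed also as a point of $\mathbb R^2$. Then $|\xi|\le|\nabla v|$, and (17) gives

$$
\|(Z-\xi)f\|^2\le C\|F\|^2\,\nabla^2v .
$$

The shifted harmonic oscillator $(Z-\xi)^*(Z-\xi)$ has kernel spanned by $\varphi_\xi$ and spectral gap $1/\pi$. Let $\Pi_\xi$ project onto the span of $(0,\varphi_\xi)$. Wherever $\|f\|\ge u$, we conclude that

$$
\|\Pi-\Pi_\xi\|_2\le C\big(\sqrt{\nabla^2v}+1/u\big). \tag{18}
$$

*3) Counting singular values.* Put $K'=K(\zeta)$. In this step, $f,v,\Pi,\xi$ are evaluated at $z+\zeta$ and written as functions of $z\in\mathbb R^2$. Thus $W_zf(z)=K'\varphi_z$.

For $t\ge1$, let $P$ be the spectral projection of $K'K'^*$ for $(t^2,\infty)$. Set

$$
p(z)=\|P\varphi_z\|^2,\qquad X_t=\{z\in u\Omega:\|f(z)\|\ge ut\}.
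$$

Then $0\le p\le1$ and $\int p=\operatorname{rank}P$. Since $\|(I-P)K'\|\le t$, the projection $0\oplus W_z^*PW_z$ has trace at least $1-2u^{-2}$ against $\Pi(z)$ whenever $z\in X_t$. Its trace against $\Pi_{\xi(z')}$ is $p(z+\xi(z'))$. By (18), for all $z,z'\in X_t$,

$$
p(z+\xi(z'))\ge1-C\Big(\|\Pi(z)-\Pi(z')\|_2+\sqrt{\nabla^2v(z')}+1/u\Big). \tag{19}
$$

Cover $u\Omega$ by disjoint square tiles $T\subset u\Omega^+$ of side $\ell=u^{1/4}$. For $z'\in T$, define

$$
\mathcal E(z')=\frac1{\ell^2}\int_T\|\Pi(z)-\Pi(z')\|_2\,dz+\sqrt{\nabla^2v(z')}+\frac1u+\frac{|\xi(z')|}\ell .
$$

Integrate (19) over $z\in X_t\cap T$, and use $|(T+\xi)\setminus T|\le2\ell|\xi|$. This gives

$$
|X_t\cap T|\le\int_Tp+C\ell^2\mathcal E(z')\qquad\text{for every }z'\in X_t\cap T. \tag{20}
$$

By the Poincaré and Cauchy–Schwarz inequalities, (15), and (17), the mean of $\mathcal E$ over the tiles is $O(u^{-1/8})$. The set $Y=\{\mathcal E>u^{-1/16}\}$, which does not depend on $t$, therefore has area $o(u^2)$. For each tile, either $X_t\cap T\subset Y$, or (20) can be used with some $z'\notin Y$. Summing over tiles, we obtain

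$$
\operatorname{rank}P\ge|X_t|-o(u^2),
$$

uniformly in $t\ge1$. Also, $|X_t|\le d$, and $X_t$ is empty for $t>e^{Cu}$. Integration against $dt/t$ yields

$$
D_d(K')\ge\int_{u\Omega}\log^+\frac{\|f(z)\|}u\,dz-o(u^3)\ge u^3\int_\Omega V-o(u^3),
$$

where the second step is (16). By Lemma 4, $D_d(K)\ge D_d(K')-2\pi Mrud$. Let $u\to\infty$ and then $r\to0$. ∎

### C. Several clusters

We use the following compactness theorem [17, Thm. 4.1.9]. A locally uniformly bounded sequence of subharmonic functions $V_k$ has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $V$. Along this subsequence, for every compact set $\mathcal K$,

$$
\limsup_k\ \sup_{\mathcal K}V_k\le\sup_{\mathcal K}V. \tag{21}
$$

If the $V_k$ are plurisubharmonic, so is $V$.

*Proof of Lemma 3.* If the lemma fails, there is a sequence of counterexamples with $u\to\infty$, $\theta\to0$, and $c_*\to0$. We will find a subsequence and a number $\mathcal I>0$ such that

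$$
\limsup u^{-3}E(K)\le\mathcal I\le\liminf u^{-3}D_{|Q|}(K). \tag{22}
$$

Since $\gamma<1$, this is a contradiction.

*1) Clusters and their limits.* Pass to a subsequence on which each difference $\lambda_k-\lambda_l$ either stays bounded or tends to infinity with convergent direction. Grouping the centers at bounded distance, write

$$
K=\sum_jW_{\mu_j}K_j,\qquad\operatorname{supp}K_j\subset B_{M_0},\qquad\|K_j\|_2\le e^u,
$$

with $M_0$ fixed. Choose a unit vector $\mathbf e$ parallel to none of the limit directions. We can then order the clusters so that

$$
[\mu_k-\mu_j,\mathbf e]\to+\infty\qquad\text{for }k>j. \tag{23}
$$

By (14), we may also assume that $v_{K_j}(u\,\cdot)/u\to V_j$ in $L^1_{\rm loc}(\mathbb C^2)$. Each $V_j$ is plurisubharmonic and nonnegative, and $V_j\le1$ on $\mathbb R^2$. Set

$$
V=\max_jV_j,\qquad Q_0=[-a,a]^2,\qquad\mathcal I=\int_{Q_0}V(z)\,dz .
$$

On $\mathbb R^2$ we have $v_K\le\max_jv_{K_j}+\log N$. By (21) and upper semicontinuity, $\limsup m_q(K)/u\le V(z)$ when $q$ is the unit square containing $uz$. Fatou's lemma, applied to these uniformly bounded functions, gives the first inequality in (22).

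*2) Positivity of $\mathcal I$.* By hypothesis and (21), some $V_j$ is at least $1/2$ at an interior point of $Q_0$.

A nonnegative subharmonic function of one complex variable that vanishes almost everywhere on an open real interval vanishes on the whole interval. Indeed, on each half of a small disc centered on the interval, it is bounded by a multiple of the harmonic measure of the semicircle. Its averages over shrinking discs therefore tend to zero.

Applying this fact in each of the two variables in turn shows that $V_j$ cannot vanish almost everywhere on $Q_0$. Thus $\mathcal I>0$.

*3) A local cutoff.* Fix $0<\eta<1/5$. Let $z_0$ be an interior point of $Q_0$ that is a Lebesgue point of every $V_k|_{\mathbb R^2}$ and has $m:=V(z_0)>0$. Let $j$ be the first index with $V_j(z_0)=m$. Choose $s>0$ with $m-\eta<s<m$ and $s>V_k(z_0)$ for all $k<j$.

For a closed square $\Omega\subset Q_0$ centered at $z_0$, let $\Omega'$ and $\Omega''$ be the concentric squares scaled by $1-\eta$ and $1-\eta/2$. Every sufficiently small $\Omega$ satisfies

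$$
\sup_\Omega V_k<s\quad(k<j),\qquad\sup_\Omega V\le s+(1+\eta)(m-s), \tag{24}
$$

$$
\int_{\Omega'}(V_j-s)^+\ge(1-\eta)(m-s)|\Omega'|. \tag{25}
$$

Fix such a square. Let $\varepsilon$ be the distance between consecutive boundaries of the three squares, and put $M=4a_0/\varepsilon$. Let $g$ be the convolution of $\mathbf 1_{u\Omega''}$ with the probability density proportional to $\chi_u(M\,\cdot)$. Then $G=\Lambda[g]$ satisfies $0\le G\le I$ and $\operatorname{supp}G\subset B_M$. By Lemma 1,

$$
\|G-\Lambda[g\mathbf 1_{u\Omega}]\|\le Ce^{-10u}. \tag{26}
$$

Together with (21), this gives, for every $k$,

$$
\|K_kG\|\le\int_{u\Omega}\|K_k\varphi_z\|\,dz+o(1)\le\exp\big(u\sup_\Omega V_k+o(u)\big). \tag{27}
$$

For $|y|\le u/M$, Lemma 1 also gives $|g(z+iy)|\le e^{Cu}$ for all $z$, and $|g(z+iy)-1|\le Ce^{-10u}$ for $z$ within $\varepsilon u/2$ of $u\Omega'$. Here we used that the density still has integral one after an imaginary shift. Consequently,

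$$
\|G(\zeta)\varphi-\varphi\|\le\int|g(w+\zeta)-1|\,e^{-\pi|w|^2/2}dw\le Ce^{-10u}
$$

whenever $\zeta/u$ lies in a small fixed complex neighborhood of $\Omega'$. After shrinking this neighborhood, $\|K_j(\zeta)\|\le e^{2u}$ there as well.

Put $\tilde K=e^{-su}K_jG$. The last two bounds show that $v_{\tilde K}(u\,\cdot)/u\to(V_j-s)^+$ in $L^1$ on that neighborhood. With $d=\lceil|\Omega'|u^2\rceil$, Lemma 5 and (25) yield

$$
D_d(\tilde K)\ge(1-\eta)(m-s)ud-o(u^3). \tag{28}
$$

*4) The other clusters.* Define

$$
K^\sharp=e^{-su}W_{\mu_j}^*\sum_{k\ge j}W_{\mu_k}K_kG .
$$

By (24) and (27), the omitted terms with $k<j$ have norm $o(1)$. Hence $D_d(e^{-su}KG)=D_d(K^\sharp)+o(u^2)$.

Let $b=\min_{k>j}[\mu_k-\mu_j,\mathbf e]$ and $y=(u/b)\mathbf e$. If $j$ is the last index, take $y=0$. By (23), $|y|=o(u)$. On $\operatorname{supp}K^\sharp$ we have $[w,y]\ge-(M_0+M)|y|$. Each term with $k>j$ in $K^\sharp(iy)$ has norm at most $e^{u-2\pi u+o(u)}=o(1)$. Apply Lemma 4 to $K^\sharp$ with $y$, and to $\tilde K(iy)$ with $-y$. We obtain

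$$
D_d(K^\sharp)\ge D_d(K^\sharp(iy))-o(u^3)\ge D_d(\tilde K(iy))-o(u^3)\ge D_d(\tilde K)-o(u^3).
$$

The bound (28) therefore also holds for $e^{-su}KG$. By (24) and (27), each summand of $D_d(e^{-su}KG)$ is at most $(1+\eta)(m-s)u+o(u)$. Since $(1-\eta)^3/(1+\eta)>1-5\eta$, it follows that, for large $u$,

$$
KG\text{ has at least }(1-5\eta)|\Omega|u^2\text{ singular values above }e^{su}. \tag{29}
$$

*5) Assembling the squares.* By Vitali's covering theorem, finitely many disjoint squares $\Omega_1,\dots,\Omega_p$ of this kind cover $\{V>0\}\cap Q_0$ up to area $\eta$. Let $s_l$ and $G_l$ be their levels and cutoffs. By (24), $V\le s_l+2\eta$ on $\Omega_l$. Thus

$$
\sum_ls_l|\Omega_l|\ge\mathcal I-\eta-2\eta|Q_0|. \tag{30}
$$

Consider the row operator $\mathbf K=[KG_1,\dots,KG_p]$. Its singular values satisfy $\sigma_k(\mathbf K)\le\sqrt p\,\sigma_k(K)$.

Every $w\in\operatorname{supp}K^*K$ has $|w|\le\theta u+4$ or $|w|\ge u/\theta-4$, where $\theta\to0$. In contrast, points in different squares $u\Omega_l$ are at distance between $cu$ and $Cu$. By (4) and (26), the off-diagonal blocks $G_lK^*KG_{l'}$ of $\mathbf K^*\mathbf K$ therefore have norm $o(1)$. The eigenvalues of $\mathbf K^*\mathbf K$ are thus within $o(1)$ of those of its diagonal blocks. Since $\sum_l|\Omega_l|u^2\le|Q|$, (29) gives

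$$
D_{|Q|}(K)\ge(1-5\eta)u^3\sum_ls_l|\Omega_l|-O(u^2).
$$

Insert (30), let $u\to\infty$, and then let $\eta\to0$. This proves the second inequality in (22). ∎

## Appendix

*Proof of Lemma 1.* Let $\chi$ be the square of the Fourier transform of a smooth, even probability density supported in $B_{1/2}$. Then $0\le\chi\le1$ and $\chi(z)\ge1-C|z|^2$ on $\mathbb R^2$. Integration by parts gives $|\chi(z+iy)|\le C_0(1+|z|)^{-3}$ for $|y|\le1$.

Set $\chi_u(z)=\chi(z/u)^u$. Its Fourier transform is supported in $B_1$, and Bernoulli's inequality gives $\chi_u\ge1/2$ on a fixed disc. For $|y|\le u$,

$$
|\chi_u(z+iy)|\le C_0^u(1+|z|/u)^{-3u}.
$$

This proves the second assertion. The supremum and the integral over $|z|\ge a_0u$ are both at most $2\pi u^2C_0^u(1+a_0)^{-u}$. For a large enough absolute $a_0$, this is below $e^{-10u}$ for all $u\ge1$. ∎

*Proof of Lemma 2.* Put $g=\chi_u(h\,\cdot)$ and $\rho=a_0u/h$. Lemma 1 gives

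$$
\operatorname{tr}G=\int g\le Cu^2h^{-2},\qquad\operatorname{tr}G^2=\iint g(z)g(w)e^{-\pi|z-w|^2}dz\,dw\ge ch^{-2}.
$$

Hölder's inequality $(\operatorname{tr}G^2)^3\le(\operatorname{tr}G)^2\operatorname{tr}G^4$ now proves the first assertion.

Next, $G\le\Lambda[\mathbf 1_{B_\rho}]+e^{-10u}I$. By [19], the eigenvalues of $\Lambda[\mathbf 1_{B_\rho}]$ are $\mathbb P(Y>k)$ for $k=0,1,\dots$, where $Y$ is Poisson with mean $\pi\rho^2$. Since $\mathbb P(Y>d)\le e^{2\pi\rho^2-d}$, the choice $d=\lceil2\pi\rho^2+10u\rceil$ proves the second assertion.

Finally, split $g$ into its parts inside and outside $B_\rho$. The outer part gives an operator of trace norm at most $h^{-2}e^{-10u}$. By Gaussian decay, the inner part contributes $O(e^{-cu^2})$ to the integral over $|z|>2\rho$. Since $\|G\|_2^2\ge ch^{-2}$, the third assertion follows. ∎
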